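\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rmT}{\mathrm{T}}
\newcommand{\tsS}{\mathsf{S}}
\newcommand{\tsV}{\mathsf{V}}
\newcommand{\tsX}{\mathsf{X}}
\newcommand{\tsY}{\mathsf{Y}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\bfzero}{\mathbf{0}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calK}{\mathcal{K}}
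\newcommand{\calZ}{\mathcal{Z}}

\begin{document}

\title{Low-rank time series:\\ local equation, tangent subspace and parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper gives a short self-contained proof of a theorem of Zvonarev and Golyandina: the set of time series of rank $r$ has a $2r$-dimensional tangent subspace at each of its points, and this subspace consists of the series governed by the square of the generalized linear recurrence relation (GLRR) of the point. The set is locally described by one polynomial vector equation. The linear part of this equation is seen immediately, because two filters commute. The parameterization by boundary data, on which the original proof rests, is obtained as a consequence. It is shown that this parameterization needs an additional condition, and the condition is found exactly.
\end{abstract}

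\tableofcontents

\section{Introduction}
Fix integers $r\ge 1$ and $N>2r$. With a time series $\tsY=(y_1,\ldots,y_N)^\rmT\in\R^N$ we associate its Hankel trajectory matrix
\[
T(\tsY)=\begin{pmatrix}
y_1&y_2&\dots&y_{N-r}\\
y_2&y_3&\dots&y_{N-r+1}\\
\vdots&\vdots&&\vdots\\
y_{r+1}&y_{r+2}&\dots&y_N
\end{pmatrix}.
\]
Let $\calD_r=\{\tsY\in\R^N:\rank T(\tsY)=r\}$ be the set of series of rank $r$. For $\tsS\in\calD_r$ there is a non-zero vector $\bfa\in\R^{r+1}$, unique up to a factor, with $\bfa^\rmT T(\tsS)=\bfzero^\rmT$. One says that the GLRR($\bfa$) governs $\tsS$. Any particular coefficient of $\bfa$, including the last one, may vanish.

A low-rank signal is commonly estimated from a noisy series $\tsX$ by minimizing $\|\tsX-\tsY\|^2_\bfW=(\tsX-\tsY)^\rmT\bfW(\tsX-\tsY)$ over series $\tsY$ of low rank. Both the optimality conditions and the Gauss--Newton steps for this problem involve the tangent subspace to $\calD_r$. Zvonarev and Golyandina \cite[Theorem 2.3]{ZG21} showed that at $\tsS$ it is the space $\calZ(\bfa^2)$ of series governed by the GLRR($\bfa^2$), where $\bfa^2$ is the convolution of $\bfa$ with itself; see also \cite{ZG18} and the review \cite{GU22}.

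Close results are known in other fields. A manifold structure on real Hankel matrices of fixed rank was constructed in \cite{MHH92} by means of a $GL(2,\R)$-action. The Zariski tangent spaces to catalecticant determinantal schemes are computed in \cite[Theorem 3.2]{IK99}; for binary forms, that formula leads to the same space $\calZ(\bfa^2)$. In realization theory, the repeated filter appears in the description of the least-squares misfit \cite{DM20,LVD24}.

\textbf{The proposed approach.}
We start from an equation for $\calD_r$ rather than from a parameterization. Write $\bfa\star\tsY$ for the result of filtering $\tsY$ with the coefficients $\bfa$. We show that near $\tsS$ the set $\calD_r$ is given by
\[
\bfb(\tsY)\star(\bfa\star\tsY)=\bfzero,
\]
where $\bfb(\tsY)$ is a vector of minors of $T(\tsY)$ and $\bfb(\tsS)=\bfa$. The inner factor vanishes at $\tsS$, so the linear part of the left-hand side is the filter $\bfa$ applied twice. This yields the smoothness of $\calD_r$, its dimension and its tangent subspace together, with no assumption on the coefficients of $\bfa$ or on its characteristic roots.

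Two ingredients are borrowed. Testing the rank by bordering minors is classical, and the idea of applying the filter $\bfa$ a second time comes from \cite[Lemma 2.2]{ZG21}. What we add is the observation that, applied to the bordering minors themselves, this filter loses no information. Apart from linear algebra, the proof uses only the implicit function theorem.

\textbf{Structure of the paper.}
Section~\ref{sec:tangent} contains the theorem and its complete proof. In Section~\ref{sec:param} we deduce the parameterization from it and determine when the parameterization exists. Section~\ref{sec:compare} compares the proof with the earlier ones, and Section~\ref{sec:concl} is a summary. References to \cite{ZG21} are to its version of January 2021.

\textbf{Main notation.}
Following \cite{ZG21}, we print time series of length $N$ in sans serif, other vectors in bold, and sets in calligraphic letters. The subvector of $\bfy$ with indices in $\calJ$ is $\bfy_\calJ$, and $T(\tsY)_{:,\calJ}$ is the submatrix formed by the columns with indices in $\calJ$. The derivative of a map $F$ at $\tsS$ is $F'(\tsS)$.

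\section{Tangent subspace to the set of low-rank series}\label{sec:tangent}
\subsection{Generalized linear recurrence relations as filters}
For $\bfa\in\R^{d+1}$ and $\bfy\in\R^n$, $n>d$, define $\bfa\star\bfy\in\R^{n-d}$ by
\[
(\bfa\star\bfy)_i=\sum_{j=1}^{d+1}a_j\,y_{i+j-1},
\]
and put $\calZ(\bfa)=\{\tsY\in\R^N:\bfa\star\tsY=\bfzero\}$. In particular, $(\bfa\star\tsY)^\rmT=\bfa^\rmT T(\tsY)$ if $d=r$. We need two properties of this operation.

\begin{itemize}
\item[(a)] \emph{Filters commute:} $\bfa\star(\bfb\star\bfy)=\bfb\star(\bfa\star\bfy)=(\bfa\bfb)\star\bfy$, where $\bfa\bfb$ is the convolution of $\bfa$ and $\bfb$. Indeed, the $i$-th entry of each vector is $\sum_{j,k}a_jb_k\,y_{i+j+k-2}$.
\item[(b)] \emph{A non-zero filter maps $\R^n$ onto $\R^{n-d}$}, and so its kernel has dimension $d$. Indeed, if $a_\tau$ is the last non-zero coefficient, the equations $(\bfa\star\bfy)_i=w_i$ can be solved one after another for $y_{i+\tau-1}$.
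\end{itemize}

\subsection{Local equation and the tangent subspace}
\begin{theorem}\label{th:tangent}
The set $\calD_r$ is a smooth submanifold of $\R^N$ of dimension $2r$. If $\tsS\in\calD_r$ is governed by the GLRR($\bfa$), $\bfa\in\R^{r+1}\setminus\{\bfzero\}$, then the tangent subspace to $\calD_r$ at $\tsS$ equals $\calZ(\bfa^2)$.
\end{theorem}

Choose $r$ linearly independent columns of $T(\tsS)$ and let $\calJ$ be the set of their indices. The proof is preceded by one lemma.

\begin{lemma}\label{lem:J}
If $\bfw\in\R^{N-r}$ satisfies $\bfa\star\bfw=\bfzero$ and $\bfw_\calJ=\bfzero$, then $\bfw=\bfzero$.
\end{lemma}
\begin{proof}
By (b), the solutions of $\bfa\star\bfw=\bfzero$ form an $r$-dimensional space. It contains the rows of $T(\tsS)$, since they are segments of $\tsS$. The restrictions of these rows to $\calJ$ span $\R^r$. Hence $\bfw\mapsto\bfw_\calJ$ maps this space onto $\R^r$ and is therefore injective on it.
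\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tangent}]
For $\tsY\in\R^N$, let $\bfb(\tsY)\in\R^{r+1}$ be the cross product of the chosen columns of $T(\tsY)$:
\begin{equation}\label{eq:b}
\bfb(\tsY)^\rmT\bfx=\det\big[\,\bfx : T(\tsY)_{:,\calJ}\,\big]\quad\text{for all }\bfx\in\R^{r+1}.
\end{equation}
It is a polynomial in $\tsY$ and is orthogonal to these columns, so $\bfb(\tsY)\star\tsY$ always vanishes on $\calJ$. For $\tsY$ near $\tsS$ the chosen columns stay independent, and then $\tsY\in\calD_r$ exactly when all columns of $T(\tsY)$ are orthogonal to $\bfb(\tsY)\ne\bfzero$. In particular, after rescaling $\bfa$ we have $\bfb(\tsS)=\bfa$. By Lemma~\ref{lem:J}, for $\tsY$ near $\tsS$,
\[
\tsY\in\calD_r\iff\bfb(\tsY)\star\tsY=\bfzero\iff F(\tsY):=\bfa\star\big(\bfb(\tsY)\star\tsY\big)=\bfzero .
\]
Now interchange the two filters by (a) and use $\bfa\star\tsS=\bfzero$:
\[
F(\tsS+\tsV)=\bfb(\tsS+\tsV)\star(\bfa\star\tsV)=\bfa\star(\bfa\star\tsV)+O(\|\tsV\|^2).
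\]
Thus $F'(\tsS)$ is the filter $\bfa$ applied twice. By (b) it maps $\R^N$ onto $\R^{N-2r}$, and by (a) its kernel is $\calZ(\bfa^2)$. By the implicit function theorem, the zero set of $F$ near $\tsS$ is a smooth submanifold of dimension $2r$ whose tangent subspace at $\tsS$ is this kernel.
\end{proof}

\begin{remark}
Let $\bfW$ be positive definite and let $\tsS$ be a local minimum point of $\|\tsX-\tsY\|_\bfW$ on $\calD_r$. The derivative of the squared norm vanishes on the tangent subspace, so $\tsX-\tsS$ is $\bfW$-orthogonal to $\calZ(\bfa^2)$. This is the optimality condition of \cite[Lemma 3.2]{ZG21}.
\end{remark}

\section{Parameterization of low-rank series}\label{sec:param}
In \cite{ZG21}, the tangent subspace is introduced as the column space of the Jacobian matrix of a particular parameterization. Let us recover that parameterization and check that the two definitions agree. Nothing in this section is needed for Theorem~\ref{th:tangent}.

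\subsection{Existence and smoothness}
Take an index $\tau$ with $a_\tau\ne0$, normalize $a_\tau=-1$, and put $\calK=\{1,\ldots,r+1\}\setminus\{\tau\}$. Each $\tsY\in\calD_r$ near $\tsS$ has exactly one GLRR vector with $\tau$-th entry $-1$, namely $\bfa(\tsY)=-\bfb(\tsY)/b_\tau(\tsY)$, where $\bfb$ is given by \eqref{eq:b}. For a set $\calI\subset\{1,\ldots,N\}$ of size $r$, consider the smooth map
\[
\Phi(\tsY)=\big(\tsY_\calI,\ \bfa(\tsY)_\calK\big)\in\R^{2r},
\]
defined on a neighborhood of $\tsS$ in $\calD_r$.

\begin{proposition}\label{prop:param}
Suppose that
\begin{equation}\label{eq:cond}
\text{no non-zero series from $\calZ(\bfa)$ vanishes on $\calI$.}
\end{equation}
Then $\Phi$ is a diffeomorphism of a neighborhood of $\tsS$ in $\calD_r$ onto an open subset of $\R^{2r}$, and the Jacobian matrix of $\Phi^{-1}$ at $\Phi(\tsS)$ has column space $\calZ(\bfa^2)$. If \eqref{eq:cond} fails, then $\Phi$ is not injective on any neighborhood of $\tsS$.
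\end{proposition}
\begin{proof}
Let $\tsV$ be a tangent vector at $\tsS$ with $\Phi'(\tsS)\tsV=\bfzero$. Then $\tsV_\calI=\bfzero$, and the derivative of $\bfa(\tsY)$ in the direction $\tsV$ is zero. Differentiating the identity $\bfa(\tsY)\star\tsY=\bfzero$ along $\calD_r$, we get $\bfa\star\tsV=\bfzero$. So \eqref{eq:cond} gives $\tsV=\bfzero$. Since $\calD_r$ has dimension $2r$, the inverse function theorem applies to $\Phi$, and the derivative of $\Phi^{-1}$ maps $\R^{2r}$ onto the tangent subspace $\calZ(\bfa^2)$.

Conversely, let $\tsV\in\calZ(\bfa)$ be non-zero and $\tsV_\calI=\bfzero$. The series $\tsS+t\tsV$ is governed by the GLRR($\bfa$), has rank $r$ for small $t$, and satisfies $\Phi(\tsS+t\tsV)=\Phi(\tsS)$.
\end{proof}

\subsection{Choice of the boundary data}
The mapping $S_\tau$ of \cite[Theorems 2.1 and 2.2]{ZG21} restores a series from its GLRR coefficients and from its values on
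\[
\calI(\tau)=\{1,\ldots,N\}\setminus\{\tau,\ldots,N-r-1+\tau\}.
\]
In other words, $S_\tau$ is the inverse of $\Phi$ for $\calI=\calI(\tau)$. By Proposition~\ref{prop:param}, it exists exactly when \eqref{eq:cond} holds. In that case it is unique and smooth, and its Jacobian matrix has column space $\calZ(\bfa^2)$.

A suitable $\tau$ always exists. If $a_\tau$ is the last non-zero coefficient of $\bfa$, then the equations $\bfa\star\tsV=\bfzero$ express $v_\tau,\ldots,v_{N-r-1+\tau}$ in turn through the preceding entries, and \eqref{eq:cond} follows. By reversing time, the first non-zero coefficient is suitable as well.

\begin{remark}
Theorems 2.1 and 2.2 of \cite{ZG21} are stated for every $\tau$ with $a_\tau\neq0$, but condition \eqref{eq:cond} cannot be omitted. Take $N=5$, $r=2$, $\tau=2$ and
\[
\tsS=(0,1,\sqrt2,1,0)^\rmT,\qquad \bfa=(1/\sqrt2,\,-1,\,1/\sqrt2)^\rmT .
\]
Then $\tsS\in\calD_2\cap\calZ(\bfa)$ and $\calI(2)=\{1,5\}$. All non-zero multiples of $\tsS$ have the same GLRR and the same boundary data $(0,0)$. The step that fails in \cite[Section B.1]{ZG21} is the assertion that every maximal square submatrix of a basis matrix of an ordinary recurrence is non-singular. This is true for consecutive rows, but not for arbitrary ones. In the example, $\tau$ is the position of the largest $|a_i|$, which is the choice made in \cite[Section 3.2]{ZG21}. The statement about the tangent subspace is not affected.
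\end{remark}

\section{Comparison with the known proofs}\label{sec:compare}
\paragraph{Proof by parameterization.}
In \cite{ZG21}, the mapping $S_\tau$ and its inverse are constructed from orthogonal projectors and shown to be well defined, one-to-one and smooth. Then the two blocks of the Jacobian matrix are treated in separate lemmas, and the dimensions are compared. None of these steps occurs in Section~\ref{sec:tangent}.

\paragraph{Proof by matrices of fixed rank.}
The shortest other argument that we know is the real counterpart of the computation in \cite[Theorem 3.2]{IK99}. It has four steps.
\begin{enumerate}
\item All matrices of rank $r$ form a manifold, and its normal space at $T(\tsS)$ is spanned by the products $\bfu\bfv^\rmT$ of left and right null vectors of $T(\tsS)$.
\item The right null space of $T(\tsS)$ is spanned by the shifts of $\bfa$.
\item The adjoint of $T$ sends the resulting basis of the normal space to the shifts of $\bfa^2$. These are independent, so $T$ is transversal to the manifold.
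\item The theorem on transversal preimages gives the result.
\end{enumerate}
The first step is a theorem in its own right, usually proved by differentiating a Schur complement. Our proof keeps only the dimension count behind the second step, which is Lemma~\ref{lem:J}, and the implicit function theorem behind the fourth. The manifold of matrices, its normal space and transversality are not used. Moreover, no matrix is inverted and no minor is differentiated: the only nonlinear object, $\bfb(\tsY)$, multiplies a factor that vanishes at $\tsS$, so only its value $\bfb(\tsS)=\bfa$ matters.

\section{Conclusion}\label{sec:concl}
Near a series governed by the GLRR($\bfa$), the set $\calD_r$ was described by the equation $\bfb(\tsY)\star(\bfa\star\tsY)=\bfzero$. Its linear part is $\bfa^2\star\tsV$, which shows that $\calD_r$ is a manifold of dimension $2r$ with tangent subspace $\calZ(\bfa^2)$ (Theorem~\ref{th:tangent}). The parameterization by GLRR coefficients and $r$ values of the series follows from this result. It exists if and only if these values determine a series from $\calZ(\bfa)$ (Proposition~\ref{prop:param}).

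\end{document}
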